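# Which Options Amplify the Errors of Approximate Value Iteration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Options let value iteration look many timesteps ahead in a single backup. Under function approximation they also change how fitting errors travel. With primitive actions, errors of size $\varepsilon$ in an $L_p$-norm cause a loss of order at most $H^2\varepsilon$, where $H$ is the effective horizon. We ask which sets of options keep this guarantee. For finite libraries of macro-actions that offer a choice of first action, we give a complete answer. Call a macro an *atom* if it is not the concatenation of two macros in the library. If all atoms have the same length, the worst-case loss has order $H^2\varepsilon$. Otherwise it has order $H^{2+1/p}\varepsilon$. In particular, adding action repetition to the primitive actions keeps the guarantee exactly when the repeat lengths form an addition chain. For closed-loop options added to the primitive actions, we prove that the classical bound holds, with the same constant, if every option can be initiated wherever it can continue. Without this condition the bound can fail, contrary to a proposition of Mann, Mannor, and Precup (2015).

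## 1. Introduction

We study planning in large Markov Decision Processes (MDPs) by Approximate Value Iteration (AVI), which follows each Bellman backup with a regression step. Regression controls the error on average over a sampling distribution, so the natural guarantees use $L_p$-norms. If the sampling distribution covers the future states, an error of $\varepsilon$ per iteration leads to a policy with loss $O(H^2\varepsilon)$, where $H=1/(1-\gamma)$ (Munos, 2007; Munos & Szepesvári, 2008).

Options (Sutton, Precup, & Singh, 1999) are actions that may last for several timesteps. Mann, Mannor, and Precup (2015) studied Options Fitted Value Iteration (OFVI) and found that options can greatly reduce the number of iterations. They also showed that options cannot worsen the coverage of future states at any fixed time. It is therefore natural to expect that options cannot worsen the propagation of errors. We show that they can, and that whether they do depends on how the options decompose into one another.

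### 1.1 Motivation

An $L_p$ error of $\varepsilon$ may be a spike of height $H^{1/p}\varepsilon$ on a $1/H$ fraction of the states. With primitive actions, a spike made $j$ iterations ago is read exactly $j$ timesteps into the future. Coverage implies that few trajectories can be on the spike at that moment.

With options, the spike is read when the $j^{\text{th}}$ option terminates, and the maximization in the backup chooses when that happens. Trajectories that pass the spike at different times can then all collect it. As a result, the value estimates can be worse by a factor of $H^{1/p}$.

The effect on the greedy policy is less direct. The policy suffers when an overestimate is present in one iterate and gone from the next. If a plan made of $j$ options can be rewritten as a plan made of $j+1$ options, the overestimate persists and does little harm. Our results make this distinction exact.

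### 1.2 Contributions

- We bound the loss for arbitrary options by $O(H^{2+1/p}\varepsilon)$ (Proposition 1). We show that this order is attained, at every iteration, when options of duration three are added to the primitive actions (Theorem 1).
- We prove that *resumable* option sets satisfy the bound for primitive actions with no loss in the constant, whatever their durations (Theorem 2). They also converge quickly from a pessimistic start, with no assumption on later iterates (Corollary 1).
- Our main result determines the worst-case order of both the value error and the policy loss for every finite macro library that offers a choice of first action (Theorem 3). Exactly three cases occur.

Section 2 gives background. Section 3 treats general options, and Section 4 classifies macro libraries. Section 5 discusses related work and limitations. The proofs are in the appendices.

## 2. Background

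An MDP has a Borel state space $X$, a finite action set $A$, a transition kernel $P$, bounded rewards, and a discount factor $\gamma\in(0,1)$. Its Bellman optimality operator is $\mathcal T$, with fixed point $V^*$. We fix $p\in[1,\infty)$ and write $\|f\|_{p,\mu}=(\int|f|^p d\mu)^{1/p}$. All functions on $X$ are bounded and measurable, and $f^\pm=\max(\pm f,0)$.

### 2.1 Options

An option can be initiated from certain states, selects primitive actions, and terminates after $\tau\ge1$ timesteps. A **Markov option** $\langle\mathcal I_o,\pi_o,\beta_o\rangle$ can be initiated in $\mathcal I_o$, follows the policy $\pi_o$, and terminates on arrival at $x$ with probability $\beta_o(x)$. A **macro** is a nonempty word $w$ over $A$. It can be initiated anywhere and executes its $|w|$ letters in order.

Let $\mathcal O$ be a finite set of options, and assume that the set $\mathcal O_x$ of options available at $x$ is never empty. With $\gamma^\infty=0$, define
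$$
\widetilde P^of(x)=\mathbb E_x[\gamma^\tau f(X_\tau)],\qquad
\mathbb T^oV(x)=\mathbb E_x\Big[\sum_{t<\tau}\gamma^tr_t\Big]+\widetilde P^oV(x),\qquad
\mathbb TV(x)=\max_{o\in\mathcal O_x}\mathbb T^oV(x).
$$
An option policy $\varphi$ selects $\varphi(x)\in\mathcal O_x$. It has operators $\widetilde P^\varphi,\mathbb T^\varphi$ and value $V^\varphi$. The fixed point $V^\circ$ of $\mathbb T$ is the value of an optimal option policy $\Phi^*$, and $V^\circ=V^*$ when $A\subseteq\mathcal O$. Given an initial distribution $\nu$, the **loss** of $\varphi$ is
$$\mathcal L(\varphi)=\|V^\circ-V^\varphi\|_{p,\nu}.$$

### 2.2 Approximate Value Iteration

**Definition 1.** Given a sampling distribution $\mu$, a **run with error $\varepsilon$** is a sequence $V_0,V_1,\dots$ such that
$$V_k=\mathbb TV_{k-1}+e_k,\qquad \|e_k\|_{p,\mu}\le\varepsilon\qquad(k\ge1).$$
We denote by $\varphi_k$ any option policy that is greedy with respect to $V_k$.

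OFVI obtains $V_k$ by fitting a function from a class $\mathcal F$ to samples of $\mathbb TV_{k-1}$. We call the fits **exact** if $V_k$ minimizes $\|f-\mathbb TV_{k-1}\|_{p,\mu}$ over $f\in\mathcal F$. Starting in $\mathcal F$, exact fits give a run whose error is at most the inherent Bellman error
$$b(\mathcal F)=\sup_{f\in\mathcal F}\inf_{f'\in\mathcal F}\|\mathbb Tf-f'\|_{p,\mu}.$$

**Definition 2.** (Munos, 2007) For $t\ge0$, let $c(t)$ be the least constant such that $\nu P^{\pi_1}\cdots P^{\pi_t}\le c(t)\mu$ for all policies $\pi_1,\dots,\pi_t$ over primitive actions. The **concentrability coefficients** are
$$C=\sup_{t\ge0}c(t),\qquad C_{\nu,\mu}=(1-\gamma)^2\sum_{t\ge1}t\gamma^{t-1}c(t)\le C.$$

Each bound below assumes that the coefficient appearing in it is finite. When $\mathcal O=A$, every run with error $\varepsilon$ satisfies (Munos, 2007)
$$\limsup_{K\to\infty}\mathcal L(\varphi_K)\le2\gamma H^2C_{\nu,\mu}^{1/p}\varepsilon.\tag{1}$$
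Mann et al. (2015, Proposition 1) state an extension to all sets of Markov options containing $A$. It asserts that, for any $K$, any $\varepsilon_S>0$, and any confidence level, suitable sample sizes make OFVI satisfy
$$\mathcal L(\varphi_K)\le2\gamma H^2C_{\nu,\mu}^{1/p}\,b(\mathcal F)+\varepsilon_S+2H^2\gamma^{(K+1)/p}\|V^*-V_0\|_\infty.\tag{2}$$

## 3. Error Propagation with Options

### 3.1 Simple Analysis

We begin with what the standard argument gives.

**Proposition 1.** *For any option set, let $B=(CH)^{1/p}$. Every run with error $\varepsilon$ satisfies*
$$\limsup_{K\to\infty}\|V_K-V^\circ\|_{p,\nu}\le2HB\varepsilon,\qquad \limsup_{K\to\infty}\mathcal L(\varphi_K)\le2\gamma H^2B\varepsilon.$$
*If all options have the same deterministic duration, these bounds hold with $B=C^{1/p}$.*

The proof is in Appendix A. The factor $H^{1/p}$ comes from summing over the times at which a sequence of options may terminate. The next theorem shows that it cannot be removed.

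**Theorem 1.** *Let $H$ be a multiple of 18. There exist a finite deterministic MDP, distributions $\nu=\mu$ with $C\le4$, an option set consisting of $A$ and three Markov options of duration three, a finite class $\mathcal F$, and a positive $\varepsilon\ge b(\mathcal F)$ with the following property. Every policy $\varphi$ that is greedy with respect to a member of $\mathcal F$ satisfies*
$$\mathcal L(\varphi)\ge\tfrac14\,(H/12)^{1/p}H^2\varepsilon.$$

The proof is in Appendix B. The iterates of OFVI lie in $\mathcal F$, so the conclusion holds at every iteration and for all sample sizes. It contradicts (2) when $H>48\cdot8^p$, $\varepsilon_S$ is small, and $K$ is large. The gap in the argument of Mann et al. (2015) is in the proof of their Lemma 8, where the sum over termination times acquires an unjustified factor of $1-\gamma$.

### 3.2 Resumable Options

A mild structural condition removes the extra factor.

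**Definition 3.** An option set $\mathcal O\supseteq A$ is **resumable** if each option, after its first action, either terminates or continues exactly as some option available at the new state.

The primitive actions together with Markov options form a resumable set whenever $\beta_o(x)=1$ for all $x\notin\mathcal I_o$. Sutton et al. (1999) suggest this as a natural convention, and the landmark options of Mann et al. (2015) obey it. A set of macros containing $A$ is resumable if it is closed under taking nonempty suffixes.

**Theorem 2.** *If $\mathcal O$ is resumable, every run with error $\varepsilon$ satisfies, for all $K\ge1$,*
$$\mathcal L(\varphi_K)\le2\gamma H^2C_{\nu,\mu}^{1/p}\varepsilon+2H\gamma^{K+1}\|V^*-V_0\|_\infty.$$

The proof is in Appendix C. The first term is identical to (1), although the durations may be random and unbounded. The option set of Theorem 1 becomes resumable once its initiation sets are enlarged to $X$. Thus initiation sets alone can decide whether (1) holds.

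Theorem 2 does not follow from the usual route of bounding the value error and multiplying by $H$. Theorem 3 will show that the value error can have order $H^{1+1/p}\varepsilon$ even for resumable sets. Our proof bounds how far an iterate can *fall* under one more backup. This quantity propagates one primitive step per iteration, whichever options attain the maximum.

Resumable sets also provide the fast convergence that motivates planning with options.

**Corollary 1.** *Suppose that $\mathcal O$ is resumable and $V_0\le\mathbb TV_0$. Let $\Phi$ be any option policy, let $\tau_j$ be the time at which its $j^{\text{th}}$ option terminates, and let $\Gamma_j(x)=\mathbb E_x[\gamma^{\tau_j}]$. Every run with error $\varepsilon$ satisfies*
$$\mathcal L(\varphi_K)\le\mathcal L(\Phi)+3\gamma H^2C^{1/p}\varepsilon+\|\Gamma_{K+1}\|_{p,\nu}\|V^*-V_0\|_\infty.$$

The three terms are the loss of the comparison policy, the approximation error, and the convergence error. The last is small as soon as $K+1$ decisions of $\Phi$ take much longer than $H$ timesteps. The planner need not know $\Phi$. If rewards are at least $-R_{\max}$, the constant $V_0=-HR_{\max}$ satisfies the hypothesis.

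## 4. Libraries of Macro-Actions

A set of macros makes sense in every MDP with the same action set. We can therefore ask for the best bound that a given set admits.

**Definition 4.** A **library** is a finite set $W$ of macros that do not all begin with the same action. It need not contain $A$. An **atom** is a word in $W$ that cannot be written as $uv$ with $u,v\in W$.

An atom may still be a concatenation of three or more words. For example, $aaa$ is an atom of $\{a,b,aaa\}$.

**Definition 5.** The **value amplification** and **policy amplification** of $W$ at discount $\gamma$ are
$$\sup\ \limsup_{K\to\infty}\frac{\|V_K-V^\circ\|_{p,\nu}}{C^{1/p}\varepsilon}\qquad\text{and}\qquad\sup\ \limsup_{K\to\infty}\frac{\mathcal L(\varphi_K)}{C^{1/p}\varepsilon}.$$
The suprema range over MDPs with action set $A$ and discount $\gamma$, distributions $\nu,\mu$ with $C<\infty$, and runs with $\mathcal O=W$ and error $\varepsilon>0$.

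### 4.1 Analysis

**Theorem 3.** (Classification) *For every library $W$, the amplifications have the following orders as $\gamma\to1$, with constants depending only on $W$ and $p$.*

| Library | Value amplification | Policy amplification |
|---|---|---|
| All words have the same length | $\Theta(H)$ | $\Theta(H^2)$ |
| All atoms have the same length, but not all words | $\Theta(H^{1+1/p})$ | $\Theta(H^2)$ |
| Two atoms have different lengths | $\Theta(H^{1+1/p})$ | $\Theta(H^{2+1/p})$ |

*Each lower bound is attained on a finite MDP with $C\le4$, by OFVI with exact fits over a finite class with $b(\mathcal F)\le\varepsilon$.*

The proof is in Appendix D. For least-squares regression, the policy exponent is either $2$ or $5/2$, and no library has an exponent in between.

The upper bound in the second row rests on a choice between two cases. If the maximizing word in a backup is not an atom, splitting it reproduces the same value one iteration later, up to a single fitting error. If it is an atom, its duration is known and concentrability applies directly.

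For the lower bound in the third row, we mix two atoms of different lengths so that many start states reach the same spikes after equally many decisions. No such plan can be rewritten with exactly one more decision. One iteration later, the only way to keep the overestimate is a costly waiting action, which the greedy policy then takes again and again.

### 4.2 Action Repetition

Assume $|A|\ge2$, and let every action be repeatable $s$ times for each $s$ in a finite nonempty set $S$ of positive integers. The word $a^s$ is an atom exactly when $s\notin S+S$, which gives the following.

**Corollary 2.** *The policy amplification is $\Theta(H^2)$ if every element of $S$ except the smallest is a sum of two, possibly equal, elements of $S$. Otherwise it is $\Theta(H^{2+1/p})$.*

When $1\in S$, the condition says that $S$ is an addition chain. The sets $\{1,2,4,8\}$ and $\{1,2,3,5,8\}$ satisfy it, while $\{1,4,16\}$ and $\{1,2,5\}$ do not. The exponent is not monotone in the library. It alternates between $2$ and $2+1/p$ along
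$$\{1\}\subset\{1,3\}\subset\{1,2,3\}\subset\{1,2,3,7\}.$$

### 4.3 Augmentation with Learned Macros

Words of length one are always atoms, so Theorem 3 also gives a simple test for libraries that retain the primitive actions.

**Corollary 3.** *A library $W\supseteq A$ has policy amplification $\Theta(H^2)$ if and only if each of its words of length at least two is a concatenation of two of its words.*

Byte-pair encoding has been used to extract skills from action sequences (Yunis et al., 2023; Zheng et al., 2024). It creates each new word by joining two existing ones, so its full vocabulary passes this test. Pruning the intermediate words can raise the exponent. Conversely, any library containing $A$ can be repaired by adding suffixes, after which Theorem 2 applies.

## 5. Discussion

We have shown that variable duration lets a backup collect fitting errors from different times, and we have identified the macro libraries for which this worsens the horizon dependence of the greedy policy's loss. The effect is invisible in the max-norm, where $\mathbb T$ is a $\gamma$-contraction and the classical bound holds for every option set.

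The closest work is that of Mann et al. (2015), which extends Mann and Mannor (2014). We use their algorithm and setting. Theorem 1 shows that (2) needs an additional hypothesis, and Theorem 2 supplies one. Their faster rate assumes a sequence of pessimistic iterates, whereas Corollary 1 constrains only $V_0$.

Several later analyses of temporal abstraction use backups of a fixed duration. Metelli et al. (2020) and Kalyanakrishnan et al. (2021) analyze one repeat length at a time. Deng and Hanna (2026) evaluate a given hierarchical policy with one-step intra-option backups. Li, Poesia, and Solar-Lezama (2024) study when macros hinder learning, using measures of difficulty that do not concern regression error. We know of no earlier result that relates error propagation to the factorization of macros.

Our proofs borrow three ideas. Splitting the loss at the unfitted backup and tracking a one-sided Bellman residual comes from the analysis of approximate modified policy iteration (Scherrer, Ghavamzadeh, Gabillon, & Geist, 2012). Inequality (5) below is a consequence of the intra-option Bellman equation (Sutton et al., 1999). A costly waiting action at the edge of an overestimated region appears in the max-norm examples of Bertsekas and Tsitsiklis (1996) and Scherrer and Lesner (2012). For primitive actions, Xi and Xie (2026) recently showed that sampling noise alone can produce the quadratic amplification, through drift between successive targets. Our lower bounds exceed what is possible with primitive actions.

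The results have three limitations. First, they are worst-case statements that compare option sets at equal $\varepsilon$, and changing the options may also change $b(\mathcal F)$. Second, the bad iterates in Theorem 3 recur periodically but are sparse, unlike those in Theorem 1. A randomly chosen iterate may therefore obey a different classification. Third, for closed-loop options we give only a sufficient condition.

## Appendix A. Proof of Proposition 1

We first introduce notation used in all the upper bounds. Let
$$Mf(x)=\max_{a\in A}\int P(dy|x,a)f(y).$$
This operator is monotone, subadditive, and positively homogeneous, and it preserves constants. By finite-horizon dynamic programming, $\mathbb E_xf(X_t)\le M^tf(x)$ under every way of choosing actions. One sequence of $t$ policies attains equality for all $x$. For $f\ge0$, Definition 2 and Jensen's inequality therefore give
$$\int M^tf\,d\nu\le c(t)\int f\,d\mu,\qquad\|M^tf\|_{p,\nu}\le c(t)^{1/p}\|f\|_{p,\mu}.\tag{3}$$

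**Lemma 1.** *Let $B$ be as in Proposition 1. For $m\ge0$, option policies $\psi_1,\dots,\psi_m$, and $f\ge0$,*
$$\|\widetilde P^{\psi_1}\cdots\widetilde P^{\psi_m}f\|_{p,\nu}\le\gamma^mB\|f\|_{p,\mu}.$$

*Proof.* The function on the left is $x\mapsto\mathbb E_x[\gamma^\sigma f(X_\sigma)]$, where $\sigma\ge m$ is the total duration. By Jensen's inequality, its $p^{\text{th}}$ power is at most $\sum_{t\ge m}\gamma^{pt}M^t(f^p)$. By (3), the $\nu$-integral of this sum is at most $\gamma^{pm}CH\|f\|_{p,\mu}^p$. If every option lasts exactly $d$ steps, the function is at most $\gamma^{md}M^{md}f$ and (3) applies directly. □

*Proof (of Proposition 1).* We have
$$V^\circ-V_k\le\widetilde P^{\Phi^*}(V^\circ-V_{k-1})+|e_k|,\qquad V_k-V^\circ\le\widetilde P^{\varphi_{k-1}}(V_{k-1}-V^\circ)+|e_k|.$$
Unrolling, each of $V^\circ-V_K$ and $V_K-V^\circ$ is bounded by an expression of the form
$$\sum_{j=0}^{K-1}\Pi_j|e_{K-j}|+\gamma^K\|V^\circ-V_0\|_\infty,\tag{4}$$
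where $\Pi_j$ is a product of $j$ discounted kernels. Lemma 1 gives the first claim.

Let $\varphi=\varphi_K$. Since $\mathbb T^{\Phi^*}V_K\le\mathbb T^\varphi V_K$,
$$V^\circ-V^\varphi\le\widetilde P^{\Phi^*}(V^\circ-V_K)+\widetilde P^\varphi(V_K-V^\circ)+\widetilde P^\varphi(V^\circ-V^\varphi).$$
Iterate this inequality and substitute (4). By Lemma 1, the error terms contribute at most $2\sum_{i,j\ge0}\gamma^{i+j+1}B\varepsilon=2\gamma H^2B\varepsilon$. The remaining terms vanish as $K\to\infty$. □

## Appendix B. Proof of Theorem 1

*The MDP.* Let $n=H/3$, which is a multiple of 6. The states are
$$(\ell,s,z)\in\{\text{wait},\text{run}\}\times\mathbb Z_2\times\mathbb Z_n,$$
and $A=\{a,b\}$. Action $b$ at a wait state gives reward $-1$ and leads to $(\text{wait},s,z-1)$. Every other state-action pair gives reward $0$ and leads to $(\text{run},s+1,z-1)$. Thus $V^*=0$. Let $\nu=\mu$ be uniform. The coordinate $z$ remains uniform under all policies, so $C\le4$.

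For each $r\in\mathbb Z_3$, add an option that plays $a$, with initiation set and termination set both equal to $\{z\equiv r\bmod3\}$. Exactly one of these options is available at each state, and it executes $aaa$.

*The function class.* For $y\in\{0,\dots,n-1\}$, let $G(y)=4\gamma^{3\lfloor y/2\rfloor}$. Bernoulli's inequality gives $\gamma G(y)\ge4\gamma^{3n/2}\ge2$. With $y=(z-k)\bmod n$, define
$$f_k(\ell,s,z)=\begin{cases}G(y)&s+k\text{ even},\\ \gamma G(y)-1&s+k\text{ odd and }\ell=\text{wait},\\ 0&s+k\text{ odd and }\ell=\text{run}.\end{cases}$$
These functions take values in $[0,4]$, and $f_{k+n}=f_k$. Let $\mathcal F=\{f_0,\dots,f_{n-1}\}$.

*The backups.* Fix a state and put $y=(z-k-1)\bmod n$.

Suppose $s+k+1$ is odd. Both $a$ and $aaa$ have backed-up value $0$, as does $b$ at a run state. At a wait state, $b$ has value $\gamma G(y)-1\ge1$ and is the unique greedy choice. In both cases $\mathbb Tf_k=f_{k+1}$.

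Suppose $s+k+1$ is even. Then $a$ has value $\gamma G(y)$, $b$ has no larger value, and $aaa$ has value $\gamma^3G((y-2)\bmod n)$. For $y\ge2$ the last value equals $G(y)$, so $\mathbb Tf_k=f_{k+1}$. For $y\in\{0,1\}$ we get $\mathbb Tf_k=4\gamma$, while $f_{k+1}=4$.

Hence $f_{k+1}-\mathbb Tf_k$ equals $4/H$ on four of the $4n$ states and vanishes elsewhere. This gives $b(\mathcal F)\le\varepsilon:=4n^{-1/p}/H$.

*The loss.* A policy that is greedy for $f_k$ plays $b$ forever from every wait state with $s+k$ even. These states have measure $1/4$, and the policy has value $-H$ on them. Therefore
$$\mathcal L(\varphi)\ge4^{-1/p}H=\tfrac14(H/12)^{1/p}H^2\varepsilon.\qquad\square$$

## Appendix C. Proofs of Theorem 2 and Corollary 1

Define the unfitted backup $U_{k+1}$ and the **drop** $D_k$ by
$$U_{k+1}=\mathbb TV_k,\qquad D_k=(V_k-U_{k+1})^+\qquad(k\ge0).$$
Lemma 2 relates the greedy policy to the drop, and Lemma 3 shows how the drop propagates.

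**Lemma 2.** *For any option set, $U_{K+1}-V^{\varphi_K}\le\sum_{s\ge1}\gamma^sM^sD_K$.*

*Proof.* Write $\varphi=\varphi_K$. Since $U_{K+1}=\mathbb T^\varphi V_K$,
$$U_{K+1}-V^\varphi=\widetilde P^\varphi(V_K-V^\varphi)\le\widetilde P^\varphi D_K+\widetilde P^\varphi(U_{K+1}-V^\varphi).$$
Iterating bounds the left side at $x$ by $\mathbb E_x\sum_{i\ge1}\gamma^{\tau_i}D_K(X_{\tau_i})$, where the $\tau_i$ are the termination times under $\varphi$. The finite $\tau_i$ are distinct positive integers and $D_K\ge0$. The expectation is therefore at most $\sum_{s\ge1}\gamma^s\mathbb E_xD_K(X_s)\le\sum_{s\ge1}\gamma^sM^sD_K(x)$. □

**Lemma 3.** *If $\mathcal O$ is resumable, then $D_k\le e_k^++\gamma M(e_k^-+D_{k-1})$ for $k\ge1$.*

*Proof.* Condition on the first transition of an option and on whether it then terminates. At the new state $y$, the remaining backed-up value is either $V(y)$ or $\mathbb T^{o'}V(y)$ for some $o'\in\mathcal O_y$. Hence, for every $V$,
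$$\mathbb TV\le\mathcal T\max(V,\mathbb TV).\tag{5}$$
Since $U_k=V_k-e_k$, we also have
$$\max(V_{k-1},U_k)=U_k+D_{k-1}\le V_k+e_k^-+D_{k-1}.\tag{6}$$
Applying (5) to $V_{k-1}$ gives $U_k\le\mathcal TV_k+\gamma M(e_k^-+D_{k-1})$. Because $A\subseteq\mathcal O$, we have $\mathcal TV_k\le U_{k+1}$. The claim now follows from $V_k\le U_k+e_k^+$. □

*Proof (of Theorem 2).* Let $\Delta=\|V^*-V_0\|_\infty$. Unroll Lemma 3 and substitute the result into Lemma 2:
$$U_{K+1}-V^{\varphi_K}\le\sum_{s\ge1}\sum_{j=0}^{K-1}\Big[(\gamma M)^{s+j}e^+_{K-j}+(\gamma M)^{s+j+1}e^-_{K-j}\Big]+H\gamma^{K+1}\|D_0\|_\infty.\tag{7}$$
Next, $U_{k+1}\ge\mathcal TV_k$ implies $(V^*-U_{k+1})^+\le\gamma M(V^*-V_k)^+$. For $k\ge1$ we have $(V^*-V_k)^+\le e_k^-+(V^*-U_k)^+$. Therefore
$$V^*-U_{K+1}\le\sum_{t=1}^K(\gamma M)^te^-_{K+1-t}+\gamma^{K+1}\Delta.\tag{8}$$

Add (7) and (8). For each $t\ge1$, the power $(\gamma M)^t$ occurs at most $t+(t-1)+1=2t$ times. By (3), the error terms have total norm at most
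$$2\varepsilon\sum_{t\ge1}t\gamma^tc(t)^{1/p}\le2\gamma H^2C_{\nu,\mu}^{1/p}\varepsilon.$$
The last step is Jensen's inequality with weights $(1-\gamma)^2t\gamma^{t-1}$, which sum to one. Finally, $\|D_0\|_\infty\le(1+\gamma)\Delta$ and $1+H(1+\gamma)=2H$, which gives the convergence term. □

*Proof (of Corollary 1).* Here $D_0=0$, so the right side of (7) has norm at most $2\gamma H^2C^{1/p}\varepsilon$. Unrolling $V^\Phi-U_{k+1}\le\widetilde P^\Phi(V^\Phi-V_k)$ and using $V^\Phi\le V^*$ gives
$$V^\Phi-U_{K+1}\le\sum_{j=1}^K(\widetilde P^\Phi)^je^-_{K+1-j}+\Gamma_{K+1}\Delta.$$
By Lemma 1, the sum has norm at most $\gamma H(CH)^{1/p}\varepsilon\le\gamma H^2C^{1/p}\varepsilon$. Adding these two bounds to $V^*-V^\Phi$ proves the claim. □

## Appendix D. Proof of Theorem 3

We prove the one upper bound that Proposition 1 does not provide, give a single construction for all the lower bounds, and then combine the cases.

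### D.1 Atoms of Equal Length

**Lemma 4.** *Suppose all atoms of $W$ have length $d$, and let $\Lambda$ be the set of word lengths in $W$. Every run with error $\varepsilon$ satisfies*
$$\limsup_{K\to\infty}\mathcal L(\varphi_K)\le(|\Lambda|+2)H^2C^{1/p}\varepsilon.$$

*Proof.* Fix $k\ge1$ and $x$, and choose $w\in W$ with $U_k(x)=\mathbb T^wV_{k-1}(x)$. If $w$ is an atom, then (6), which holds for any option set, gives
$$U_k(x)\le U_{k+1}(x)+(\gamma M)^d(e_k^-+D_{k-1})(x).$$
Otherwise $w=uv$ with $u,v\in W$, and $\mathbb T^w=\mathbb T^u\mathbb T^v$. Since $\mathbb T^vV_{k-1}\le U_k\le V_k+e_k^-$,
$$U_k(x)\le U_{k+1}(x)+(\gamma M)^{|u|}e_k^-(x).$$
The previous drop does not appear in the second case. In both cases,
$$D_k\le e_k^++\sum_{l\in\Lambda}(\gamma M)^le_k^-+(\gamma M)^dD_{k-1}.$$
Unroll this inequality and apply (3) term by term. The right side of Lemma 2 then has norm at most $(1+|\Lambda|)H^2C^{1/p}\varepsilon+o(1)$ as $K\to\infty$.

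Let $\mathbb T_0\le\mathbb T$ be the Bellman operator of the atoms alone, with fixed point $V'$. By induction on length, every $w\in W$ is a concatenation of atoms, so $\mathbb T^wV'\le V'$. Hence $\mathbb TV'=V'$, and $V'=V^\circ$. As in (8), it follows that
$$(V^\circ-U_{k+1})^+\le(\gamma M)^d\big(e_k^-+(V^\circ-U_k)^+\big).$$
Thus $\|(V^\circ-U_{K+1})^+\|_{p,\nu}\le HC^{1/p}\varepsilon+o(1)$. Adding the two bounds proves the lemma. □

### D.2 The Lower Bound Construction

**Lemma 5.** *Let $L$ be the largest word length in $W$, let $H\ge24L^2$, and put $n=\lfloor H/(24L^2)\rfloor$. Suppose $u,v\in W$ have different first letters and $|u|\le|v|$. Put $\theta=1/p$ if $|u|<|v|$, and $\theta=0$ otherwise.*

1. *The value amplification is at least $\frac n2(n/L)^\theta$.*
2. *If $u$ and $v$ are atoms, the policy amplification is at least $\frac{n^2}4(n/L)^\theta$.*

*Up to a factor of 3, both bounds are attained on a finite MDP with $C\le4$, by exact fits over a finite class with $b(\mathcal F)\le\varepsilon$.*

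*Proof.* Let $a$ and $b$ be the first letters of $u$ and $v$. Set
$$g=|v|-|u|,\qquad N=2nL+1,\qquad K=n+N,\qquad\rho=\gamma^{L+1},\qquad\kappa=\tfrac12\gamma^L(1-\gamma).$$
Take any $h\in(0,\kappa/n]$, and let $\delta=\rho^{K+1}nh/2$. Since $K+n+1\le6nL$, Bernoulli's inequality gives
$$\rho^{K+n+1}\ge\gamma^{12nL^2}\ge\tfrac12.\tag{9}$$

**Step 1: The MDP.** We first build an acyclic graph whose edges are labeled by $u$ or $v$. Its vertices are called *junctions*, and each has a *level*.

- There are junctions $z_0,\dots,z_n$, where $z_k$ has level $k$. For $k\ge1$, an edge labeled $u$ leads from $z_k$ to $z_{k-1}$.
- There are junctions $y_1,\dots,y_{2n}$ of level $K$. For $i\ge2$, a *waiting edge* labeled $u$ leads from $y_i$ to $y_{i-1}$.
- Each $y_i$ has its own path of $N$ edges to $z_n$, through new junctions of levels $K-1,\dots,n+1$. The first $m_i$ edges are labeled $v$ and the rest are labeled $u$. Here $m_i=1+\lfloor i|u|/g\rfloor$ if $g>0$, and $m_i=1$ if $g=0$. In both cases $1\le m_i\le N$.

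Every edge other than a waiting edge lowers the level by one.

To obtain an MDP, replace each edge labeled $w$ by a chain with $|w|-1$ interior states, which is traversed by playing the letters of $w$. At $y_i$ the first letter selects the edge. A letter that matches no edge gives reward $-1$ and leads to $z_0$, which is absorbing with reward $0$.

The last letter of an edge leads to the target junction with probability $\gamma$, and to each of two *test states* $x_a,x_b$ with probability $(1-\gamma)/2$. At $x_a$, every action other than $a$ gives reward $-1$. At $x_b$, every action other than $b$ gives reward $-1$. Both test states lead to $z_0$. The first letter of a waiting edge gives reward $-\delta$. All other rewards are $0$.

We have $V^\circ\le0$ everywhere. Playing the labels of non-waiting edges, with $u$ at $x_a$ and $v$ at $x_b$, shows that $V^\circ=0$ at junctions and test states.

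**Step 2: The run.** Let $V_0=V^\circ$ and $J=K+|X|$. Put $e_k=h\mathbf 1_{\{z_k\}}$ for $1\le k\le n$ and $e_k=0$ for $n<k\le J$. For $0\le k\le J$ we have $V_k\le nh\le\kappa$, and $V_k$ vanishes at $z_0,x_a,x_b$.

Every trajectory reaches $z_0$ within $|X|$ steps, so $V_J=\mathbb T^{J-n}V_n=V^\circ$. Repeating the errors with period $J$ therefore gives a periodic run. It is enough to examine iteration $K$.

Each junction of level $k\ge1$ has an edge of zero cost to a junction $x'$ of level $k-1$. Playing its label $w$ has backed-up value $\gamma^{|w|+1}V_{k-1}(x')$. By induction, every junction $x$ of level $k$ satisfies $V_k(x)\ge\rho^k\min(k,n)h$. In particular,
$$V_K(y_i)-V^\circ(y_i)\ge\rho^Knh\ge nh/2.\tag{10}$$

**Step 3: The greedy policy waits.** Call a word *legal* at a junction or interior state if it follows a single edge from there and does not continue past the end of that edge. An illegal word does one of two things:

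- It plays a wrong letter before finishing the edge, receives a negative reward, and ends in $z_0$.
- It finishes the edge and then plays a letter that is wrong in at least one test state. Its expected discounted reward is then at most $-\kappa$.

Since $V_k\le\kappa$, every illegal word has backed-up value at most $0$.

Consequently, if $\mathbb T^wV_k(x)>0$, then $w$ is legal and $V_k(x')>0$ at its endpoint $x'$ on the edge. For $k\le K$, this in turn forces $k\ge1$, and either $k\le n$ and $x'=z_k$, or $\mathbb TV_{k-1}(x')>0$.

Now assume that $u$ and $v$ are atoms, and suppose $\mathbb T^wV_K(y_i)>0$. Applying the last observation repeatedly gives a sequence of exactly $K-k+1$ legal words, beginning with $w$, that leads from $y_i$ to some $z_k$. Its path has $K-k$ non-waiting edges and some number $\omega$ of waiting edges. If edge $E$ is covered by $j_E\ge1$ words, then
$$\omega+\sum_E(j_E-1)=1.$$
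Every label is an atom, so no $j_E$ equals 2. Hence $\omega=1$ and all $j_E=1$. A waiting edge can occur only at the start of the path, so $w=u$.

On the other hand, for $i\ge2$, (10) gives $\mathbb T^uV_K(y_i)\ge-\delta+\rho^{K+1}nh=\delta>0$. Thus $\varphi_K(y_i)=u$ for all $i\ge2$. Since rewards are nonpositive, $V^{\varphi_K}(y_i)\le-\delta+\rho V^{\varphi_K}(y_{i-1})$. Using (9), we obtain
$$V^\circ(y_i)-V^{\varphi_K}(y_i)\ge n\rho^n\delta\ge n^2h/4\qquad(n<i\le2n).\tag{11}$$

**Step 4: Concentrability.** Let $\nu_0$ be uniform on $y_{n+1},\dots,y_{2n}$. Let $q(x)$ be the supremum of $\Pr(X_t=x)$ over all times $t$ and all policy sequences, starting from $\nu_0$.

Suppose $g>0$. A trajectory that starts at $y_i$, leaves the waiting edges at $y_j$, and reaches $z_k$ with $k\ge1$ does so at time
$$(i-j+N+n-k)|u|+gm_j.$$
Since $j|u|<gm_j\le j|u|+g$, this time lies in $(i+N+n-k)|u|+\{1,\dots,g\}$, whatever $j$ is. For fixed $t$ and $k$, at most $g\le L$ values of $i$ are possible, so $q(z_k)\le L/n$. When $g=0$ we use $q(z_k)\le1$. In both cases $q(z_k)^{1/p}\le(L/n)^\theta$.

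Let $Q=\sum_xq(x)\ge1$, and define
$$\nu=\frac{\nu_0}Q+\Big(1-\frac1Q\Big)\mathbf 1_{\{z_0\}},\qquad\mu=\frac q{2Q}+\frac12\mathbf 1_{\{z_0\}}.$$
Then $C\le2$, and the run has error $\varepsilon=h(2Q)^{-1/p}(L/n)^\theta$. By (10), the value error is at least $Q^{-1/p}nh/2$. When $u$ and $v$ are atoms, (11) shows that the loss is at least $Q^{-1/p}n^2h/4$. Dividing by $C^{1/p}\varepsilon$ proves claims 1 and 2.

**Step 5: Producing the run by regression.** Add new junctions $\xi_k$ for $k\in\mathbb Z_J$, with an edge of zero cost labeled $u$ from $\xi_{k+1}$ to $\xi_k$, implemented as in Step 1. The new states cannot be reached from the old ones, so backups and policy values at the old states are unchanged. Replace $\mu$ by its average with the uniform distribution on the $\xi_k$. Now $C\le4$.

Since $\varepsilon$ is proportional to $h$, we may take $h$ small enough that $\eta:=4\varepsilon(2J)^{1/p}\le\kappa$. Let $f_k$ equal $V_k$ on the old states and $V^\circ+\eta\mathbf 1_{\{\xi_k\}}$ on the new ones. Put $\mathcal F=\{f_k:k\in\mathbb Z_J\}$.

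At a new junction $V^\circ=0$, and illegal words and proper prefixes of $u$ have backed-up value at most $0$. So $\mathbb Tf_k=\gamma^{|u|+1}\eta\mathbf 1_{\{\xi_{k+1}\}}$ on the new junctions. Because $1-\gamma^{|u|+1}\le2L/H\le1/12$,
$$\|f_{k+1}-\mathbb Tf_k\|_{p,\mu}\le\varepsilon+\tfrac1{12}\cdot4\varepsilon=\tfrac43\varepsilon.$$
Distinct members of $\mathcal F$ are at distance at least $4\varepsilon$. Thus $b(\mathcal F)\le\frac43\varepsilon$, and $f_{k+1}$ is the unique exact fit to $\mathbb Tf_k$. Exact fits started at $f_0$ therefore reproduce the run on the old states. Our bound on the product $C^{1/p}\varepsilon$ has grown by a factor of at most $\frac43\cdot2^{1/p}<3$. □

### D.3 Combining the Cases

*Proof (of Theorem 3).* Lemma 4 gives the policy upper bound in the second row. Proposition 1 gives all the other upper bounds.

Every word begins with an atom, so there are two atoms with different first letters. Lemma 5 then gives the lower bounds $\Omega(H)$ and $\Omega(H^2)$ for every library.

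Next, consider any set of words in which neither the first letter nor the length is constant. It contains two words that differ in both respects. To see this, take two words with different first letters. If their lengths agree, take a third word of another length, whose first letter must differ from that of one of the two.

Applying this observation to $W$, Lemma 5 gives value amplification $\Omega(H^{1+1/p})$ in the second and third rows. Applying it to the atoms gives policy amplification $\Omega(H^{2+1/p})$ in the third row. □

## References

Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Deng, Y., & Hanna, J. P. (2026). Intra-option fitted Q-evaluation: Evaluating hierarchical policies from non-hierarchical data. arXiv:2611.10543.

Kalyanakrishnan, S., et al. (2021). An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718.

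Li, Z., Poesia, G., & Solar-Lezama, A. (2024). When do skills help reinforcement learning? A theoretical analysis of temporal abstractions. arXiv:2406.07897.

Mann, T. A., & Mannor, S. (2014). Scaling up approximate value iteration with options: Better policies with fewer iterations. In *International Conference on Machine Learning*.

Mann, T. A., Mannor, S., & Precup, D. (2015). Approximate value iteration with temporally extended actions. *Journal of Artificial Intelligence Research*, *53*, 375–438.

Metelli, A. M., Mazzolini, F., Bisi, L., Sabbioni, L., & Restelli, M. (2020). Control frequency adaptation via action persistence in batch reinforcement learning. In *International Conference on Machine Learning*.

Munos, R. (2007). Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, *46*(2), 541–561.

Munos, R., & Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, *9*, 815–857.

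Scherrer, B., Ghavamzadeh, M., Gabillon, V., & Geist, M. (2012). Approximate modified policy iteration. In *International Conference on Machine Learning*.

Scherrer, B., & Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *Advances in Neural Information Processing Systems*.

Sutton, R. S., Precup, D., & Singh, S. (1999). Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, *112*, 181–211.

Xi, S., & Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Yunis, D., et al. (2023). Subwords as skills: Tokenization for sparse-reward reinforcement learning. arXiv:2309.04459.

Zheng, R., et al. (2024). PRISE: LLM-style sequence compression for learning temporal action abstractions in control. arXiv:2402.10450.
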